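# ARMA Processes with Singular Excitation: How Much Entropy Makes a Density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the excitation of an autoregressive moving-average (ARMA) process with $p$ poles has an absolutely continuous component, then $p$ consecutive samples have a joint density. This paper shows that the entropy of the quantized excitation alone can force the same conclusion. For every causal stable filter with a pole, any excitation of positive Rényi information dimension (RID) produces a density, even if its law is purely singular. Far less is needed: it suffices that the entropy at precision $m$ exceed a constant multiple of $(\log\log m)^2$. This order of growth is optimal. For a filter with one pole $a$ and arbitrary zeros, the critical constant is exactly $1/(4w(a))$, where $w(a)=\inf_{x\ne0}\sum_{k\in\mathbb Z}(1-\cos(xa^k))$. It is positive if and only if $1/|a|$ is a Pisot number. For $p$ real poles of distinct moduli, the critical constant is determined within a factor $2p$.

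**Index Terms.** ARMA processes, absolute continuity, Pisot numbers, Rényi information dimension.

An autoregressive filter adds infinitely many rescaled copies of its excitation, so its output can be more regular than its input. This effect underlies the analysis of compressibility by Charusaie, Amini and Rini [1]. They prove that a discrete-continuous excitation with nonzero RID gives a joint density to $p$ consecutive samples, and they deduce the affine structure of longer blocks. They also recall the opposite behavior: random signs filtered by the pole $1/3$ produce a Cantor law.

Their proof of continuity waits for the excitation to take values from its continuous component, so it says nothing about singular excitations. Yet nonzero RID is a statement about quantized entropy, and it makes sense for any law. This suggests the question studied here. *Does incompressibility of the excitation by itself force the samples to have a density, and how much of it is needed?*

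### Relevant Literature

The stationary law of a nondegenerate AR(1) process is either absolutely continuous or continuous and singular [3]. For two-valued excitation it is a Bernoulli convolution. Singularity at Pisot parameters was found by Erdős [4], and absolute continuity for typical parameters in $(1/2,1)$ is proved in [5], [6]. Explicit absolutely continuous examples appear in [7], [8], and recent arithmetic results in [9], [10]. These works concern finitely many digits, and their conclusions depend on arithmetic conditions or exclude some parameters.

For infinitely divisible excitation, Watanabe [11] showed that Pisot and typical poles behave very differently. He also gave a subordinator whose law changes from singular to absolutely continuous with time. Related discrete excitations are treated in [12].

Hochman [13] proved that the attractor of a compact family of contracting similarities of the line has dimension one if the family has positive dimension and the attractor is not a point. He raised the stronger question of positive Lebesgue measure. We know of no earlier criterion for a density that applies to every pole and uses only the quantized entropy of the excitation.

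Two ideas below are borrowed. Conditioning a random series so that many small independent terms remain at a given scale is the variance summation method of Kittle and Kogler [8]; see also [7], [14]. The singular examples belong to the infinitely divisible class of [11], and they are detected with the frequencies of [4] and classical Riesz products [15].

### Contributions

First, we extend the continuity lemma of [1] to every excitation of positive lower RID, and to many excitations of RID zero. The poles may be complex or repeated.

Second, we identify $(\log\log m)^2$ as the critical order of entropy growth, with the exact constant for one pole. The constant comes from an inequality that converts entropy increments into conditional Fourier decay with no first-order loss, combined with a square-function criterion for a density.

### Notations

- *Random variables:* $\mathbf X^n=(X_1,\dots,X_n)$ and $[\xi]_m=\lfloor m\xi\rfloor/m$. Entropy and mutual information are denoted by $H$ and $I$. Logarithms are natural.
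- *Analysis:* $|\cdot|$ denotes Euclidean norm or volume, and $\Phi_r$ is the centered Gaussian density with covariance $r^2\,\mathrm{Id}$.
- *Constants:* $C$ may change between lines. It may depend on the filter, the excitation law and fixed parameters, but not on the scale.

## I. Singular Excitation in ARMA Processes

Consider $X_t=\frac13X_{t-1}+\xi_t$ with two choices of excitation.

**Cantor excitation.** Let $\xi=\sum_{i\ge1}\pm3^{-i}$ with independent fair signs. Each finite sum $\sum_{k\le n}3^{-k}\xi_{t-k}$ is singular, since it is of pure type and its characteristic function does not tend to zero along $\pi3^l$. Nevertheless, Corollary 1 shows that the infinite sum has a density.

**Rare digits.** Now let the $i$-th ternary digit of $\xi$ be nonzero with probability about $c/i$. The first $n$ digits carry entropy about $\frac c2(\log n)^2$, so the RID is zero. The filter superposes all shifts of these digits, and about $c\log n$ of them land at position $n$.

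The characteristic function of $X_t$ at $2\pi3^n$ is then of order $n^{-cw}$, where $w=\sum_{k\ge1}(1-\cos(2\pi3^{-k}))$. These values are square summable exactly when $c/2>1/(4w)$. Our results show that this calculation locates the threshold, and that no other excitation keeps the output singular above it.

## II. Preliminaries

### A. ARMA processes

We consider
$$X_t+\sum_{i=1}^p\phi_iX_{t-i}=\xi_t+\sum_{i=1}^q\theta_i\xi_{t-i},$$
where $p\ge1$, $\phi_p\neq0$, and the real polynomials $\phi(z)=1+\sum\phi_iz^i$ and $\theta(z)=1+\sum\theta_iz^i$ are coprime. The *poles* $a_1,\dots,a_p$ are the reciprocals of the roots of $\phi$, listed with multiplicity. We assume $|a_i|<1$.

The $\xi_t$ are i.i.d. copies of a variable $\xi$ with $\mathbb E\log(1+|\xi|)<\infty$, which implies $H([\xi]_1)<\infty$. The process is the stationary solution $X_t=\sum_{k\ge0}h_k\xi_{t-k}$, where $\sum h_kz^k=\theta(z)/\phi(z)$.

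### B. Entropy growth

The RID [2] is $d(\xi)=\lim_m H([\xi]_m)/\log m$. The lower RID $\underline d(\xi)$ is the corresponding lower limit.

**Definition 1.** The *entropy level* of $\xi$ and the *critical level* of the filter are
$$\kappa(\xi)=\liminf_{m\to\infty}\frac{H([\xi]_m)}{(\log\log m)^2},\qquad \kappa_c=\sup\{\kappa(\xi):\ \mathbf X^p\text{ is not absolutely continuous}\}.$$

If $\underline d(\xi)>0$, then $\kappa(\xi)=\infty$.

### C. Resonance of the poles

Let $\mathcal U$ be the $p$-dimensional space of real sequences $(u_k)_{k\in\mathbb Z}$ with $u_k+\sum_i\phi_iu_{k-i}=0$. Let $\rho_1,\dots,\rho_\nu$ be the distinct moduli of the poles. Then $\mathcal U=V_1\oplus\dots\oplus V_\nu$, where $V_i$ consists of the solutions built from the poles of modulus $\rho_i$.

**Definition 2.** The *resonance cost* of the filter is
$$w=\inf\Big\{\sum_{k\in\mathbb Z}(1-\cos u_k):\ 0\ne u\in V_1\cup\dots\cup V_\nu\Big\}.$$
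For a real pole $a$, put $w(a)=\inf_{x\ne0}\sum_{k\in\mathbb Z}(1-\cos(xa^k))$. We use the convention $1/\infty=0$.

A *Pisot number* is a real algebraic integer larger than one whose other conjugates lie in the open unit disc.

**Lemma 1.**

(a) $w>0$.

(b) $w(a)<\infty$ if and only if $1/|a|$ is a Pisot number. If $1/|a|=b$ is an integer, then $w(a)=\sum_{k\ge1}(1-\cos(2\pi b^{-k}))$.

(c) If no $1/a_i$ is an algebraic integer, then $w=\infty$.

*Proof.* See Appendix A.

### D. Two analytic tools

Rosenthal's inequality [18] states that independent centered vectors $W_k\in\mathbb R^p$ satisfy, for $n\ge2$,
$$\mathbb E\Big|\sum W_k\Big|^n\le C_{n,p}\Big[\Big(\sum\mathbb E|W_k|^2\Big)^{n/2}+\sum\mathbb E|W_k|^n\Big].$$

Fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
$$\psi_0(v)=\chi(|v|),\qquad \psi_l(v)=\chi(2^{-l}|v|)-\chi(2^{1-l}|v|)\quad(l\ge1).$$
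Let $\Delta_l$ be the Fourier multiplier with symbol $\psi_l$. The Littlewood–Paley description of the local Hardy space ([19], [20, §2.5.8]) gives, for $f\in L^1(\mathbb R^p)$,
$$\Big\|\sup_{0<r<1}|f*\Phi_r|\Big\|_1\le C\,\Big\|\Big(\sum_{l\ge0}|\Delta_lf|^2\Big)^{1/2}\Big\|_1 .\tag{1}$$

## III. Main Results

In outline, the results are as follows.

- Every filter has a finite critical level.
- The critical level is zero unless the poles have arithmetic structure.
- A real pole whose reciprocal modulus is a Pisot number makes it positive.

### A. Entropy forces a density

**Theorem 1.** The vector $\mathbf X^p$ is absolutely continuous whenever $\kappa(\xi)>C_*/w$, where
$$C_*=\begin{cases}1/4&\text{if the poles are simple and have the same modulus},\\ p/2&\text{if the poles are simple},\\ 2000p^3&\text{in general}.\end{cases}$$

The proof is in Appendix B, and its outline is as follows. To examine frequencies of size $2^j$, we reveal each past excitation sample up to an error that the filter shrinks to roughly $2^{-j}$. The conditional law of the output is then localized, and it is still a convolution.

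An entropy increment $\delta$ at scale $e^{-s}$ forces two conditionally independent copies of $\xi$ to separate there with probability at least about $2\delta/\log s$. Each separation contributes about $w$ or more to the exponent of the mean squared conditional characteristic function. The sum over scales is at least about $4\kappa w\log j$. In the first case of the theorem, (1) requires only that $j^{-4\kappa w}$ be summable.

**Corollary 1.** If $\underline d(\xi)>0$, then $\mathbf X^p$ is absolutely continuous. If moreover $q=0$, $d(\xi)$ exists and $H([X_1]_1)<\infty$, then
$$d(\mathbf X^n)=p+(n-p)\,d(\xi)\qquad(n\ge p).$$

*Proof.* The first claim holds because $\kappa(\xi)=\infty$. When $q=0$, the vector $\mathbf X^n$ is an invertible linear image of $(\mathbf X^p,\xi_{p+1},\dots,\xi_n)$. These components are independent, and $d(\mathbf X^p)=p$ by [2]. ∎

The block length $p$ cannot be increased in general. If $q=0$ and $\xi$ is singular, then $\mathbf X^{p+1}$ is singular, because $\xi_{p+1}$ is a linear function of it.

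**Remark 1.** Let $\mathcal D\subset\mathbb R$ be compact with positive Hausdorff dimension. Applying Corollary 1 to a Frostman measure on $\mathcal D$ shows that the attractor of $\{x\mapsto ax+y:y\in\mathcal D\}$ has positive Lebesgue measure for every $0<|a|<1$. This answers the question in [13] for positive-dimensional families with a common ratio.

### B. Singular outputs below the threshold

**Theorem 2.** Suppose that $a$ is a real pole and $1/|a|$ is a Pisot number. For every $0<\kappa<1/(4w(a))$ there is a symmetric excitation with finite variance such that
$$\lim_{m\to\infty}\frac{H([\xi]_m)}{(\log\log m)^2}=\kappa$$
and $\mathbf X^p$ is singular.

*Proof.* See Appendix C.

Combining the two theorems with Lemma 1 gives the following.

**Corollary 2.**

(a) If the filter has one pole $a$, then, whatever its zeros,
$$\kappa_c=\frac1{4w(a)}.$$

(b) If the poles are real and $|a_1|,\dots,|a_p|$ are distinct, then $w=\min_iw(a_i)$ and
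$$\frac1{4w}\le\kappa_c\le\frac p{2w}.$$
In particular, $\kappa_c>0$ if and only if some $1/|a_i|$ is a Pisot number.

(c) For every filter $\kappa_c<\infty$. If no $1/a_i$ is an algebraic integer, then $\kappa_c=0$.

For example, $\kappa_c\approx0.0736$ for the single pole $1/2$, and $\kappa_c\approx0.1417$ for the single pole $1/3$. These are worst-case thresholds. Particular excitations below them can still give a density, as random signs do for the pole $1/2$.

## IV. Conclusion

A continuous component in the excitation is not needed for $p$ consecutive ARMA samples to have a density. Quantized entropy of order $(\log\log m)^2$, with a large enough constant, suffices for every filter, and Pisot poles show that this order cannot be lowered. For one pole the constant is exact. We have not determined the exact constant for general filters with several poles, or the behavior at a positive critical level itself.

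## Appendix A. Auxiliary Lemmas

*Proof of Lemma 1.* (a) A nonzero $u\in\mathcal U$ tends to zero as $k\to\infty$ and is unbounded as $k\to-\infty$. The recurrence gives $|u_k|\le C\max_{1\le i\le p}|u_{k+i}|$ for some $C\ge1$. At the last $k$ with $|u_k|>1/C$ we therefore have $|u_k|\le1$. Hence $w\ge1-\cos(1/C)$.

(b) Pisot's theorem [16] states that $\beta>1$ is a Pisot number if and only if $\sum_{k\ge0}\operatorname{dist}(y\beta^k,\mathbb Z)^2<\infty$ for some $y\ne0$. This is the first claim.

For an integer $b$, finite cost forces $xb^k\in2\pi\mathbb Z$ for large $k$. After shifting $k$, we may take $x=2\pi n$ with $b\nmid n$. Then $\operatorname{dist}(nb^{-k},\mathbb Z)\ge b^{-k}$ for $k\geq1$, with equality when $n=1$.

(c) Suppose that $u\ne0$ has finite cost. Write $u_{-k}/2\pi=n_k+\delta_k$ for $k\ge0$, with $n_k\in\mathbb Z$ and $\sum\delta_k^2<\infty$. The function $\sum u_{-k}z^k$ is rational and has a pole at some $a_i$. Thus $f(z)=\sum n_kz^k$ has a pole at $a_i$, and a nonzero polynomial multiple of $f$ lies in $H^2$.

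By Salem's theorem [17], an integer power series with the latter property is rational. By Fatou's lemma [16], the reciprocals of its poles are algebraic integers. ∎

We next put a Euclidean structure on $\mathcal U$. Let $A$ be the shift $(Au)_k=u_{k+1}$, and fix $\max\rho_i<\gamma<1$. On each $V_i$ set $|u|^2=\sum_{k\ge0}\gamma^{-2k}u_k^2$, and declare the $V_i$ orthogonal. For some $\gamma_0>0$,
$$\gamma_0|u|\le|Au|\le\gamma|u|.\tag{2}$$
The Jordan form gives
$$\|A^k|_{V_i}\|\le C(1+|k|)^{p-1}\rho_i^k\qquad(k\in\mathbb Z),\tag{3}$$
and the polynomial factor can be omitted when the poles are simple.

Define $b_k\in\mathcal U$ by $\langle u,b_k\rangle=u_k$. Put $S=\sum_{k\ge0}b_k\xi_k$, and let $\mu$ be its law.

**Lemma 2.** $\mathbf X^p$ has the law of $MS+V$, where $M:\mathcal U\to\mathbb R^p$ is linear and invertible, and $V$ is a linear function of $p+q$ further independent copies of $\xi$.

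*Proof.* This is the Hankel argument of [1]. For $t\in\mathbb R^p$, the coefficient of $\xi_{-k}$ in $\langle t,\mathbf X^p\rangle$ is $v_k=\sum_it_ih_{k+i}$ for $k\ge-p$, where $h_n=0$ for $n<0$. The sequence $(v_{q+k})_{k\ge0}$ extends to a unique element of $\mathcal U$.

If this element is zero, then $(\sum_it_iz^{p-i})\theta(z)/\phi(z)$ is a polynomial, and coprimality forces $t=0$. So the map $\mathbb R^p\to\mathcal U$ is invertible. Take $M$ to be its adjoint, and collect the terms $-p\le k<q$ in $V$. ∎

**Lemma 3.** For each $0<w'<w$ there is $K\geq1$ with the following property. Let $u\neq0$, $0<U_1\le1/K$, $U_2\ge KU_1$, and
$$\mathcal K=\{k\in\mathbb Z:U_1\le|A^ku|\le U_2\}.$$
If $\operatorname{dist}(A^ku,\bigcup_iV_i)\le|A^ku|/K$ for all $k\in\mathcal K$, then
$$\sum_{k\in\mathcal K}(1-\cos u_k)\ge w'\min\{1,U_2^2/K^2\}.$$

*Proof.* The open sets $\{v:\sum_{|k|\le n}(1-\cos v_k)>w'\}$ increase with $n$. They cover the compact set $\{v\in\bigcup V_i:\gamma_0/2\le|v|\le2\}$, so one of them contains a neighborhood of that set. Fix its index $n$ and put $K_0=\gamma_0^{-n-1}$.

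Suppose that $U_2\ge K_0$. By (2), some $k_0$ has $\gamma_0\le|A^{k_0}u|\le1$. For large $K$, all indices within $n$ of $k_0$ belong to $\mathcal K$, and $A^{k_0}u$ lies in the neighborhood above. The sum then exceeds $w'$.

Suppose that $U_2<K_0$. Choose $0<c\le1$ with $c|v|\le(\sum_{i=0}^{p-1}v_i^2)^{1/2}\le|v|/c$ on $\mathcal U$. Put $y=cU_2/K_0$, and choose $k_0$ with $\gamma_0y\le|A^{k_0}u|\le y$. For large $K$, the indices $k_0,\dots,k_0+p-1$ lie in $\mathcal K$, and $|u_k|\le1$ there. They contribute at least $(c\gamma_0y)^2/3$, which is at least $w'U_2^2/K^2$ for large $K$. ∎

We measure entropy through a Gaussian channel. For $s\ge0$, let $Y_s=\xi+e^{-s}N$ with an independent standard normal $N$, and put $I(s)=I(\xi;Y_s)$. This function is nondecreasing. For $m=\lfloor e^s\rfloor$,
$$I(s)=H([\xi]_m)-H([\xi]_m|Y_s)+I(\xi;Y_s\,|\,[\xi]_m)=H([\xi]_m)+O(1).\tag{4}$$
Indeed, the integer $\lfloor m\xi\rfloor-\lfloor mY_s\rfloor$ has bounded second moment, and given $[\xi]_m$ the channel has bounded signal-to-noise ratio. In particular, $I(s)\le s+C$.

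Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y_s$. For parameters $T,L\ge1$, put
$$D_s=\xi-\xi',\qquad G_s=\mathbb E\min\{1,e^{2(s+T)}D_s^2\},\qquad\tau=\exp(-e^L).$$
The variable $e^sD_s$ is a difference of two, possibly dependent, standard normal variables. Splitting according to whether it exceeds $e^L$ in modulus gives
$$\Pr(|D_s|>e^{L-s})\le C\tau,\qquad e^{2s}\,\mathbb ED_s^2\le e^{2L}G_s+C\tau.\tag{5}$$

The coefficient $\frac12$ in the next lemma is needed for the exact critical constant.

**Lemma 4.** For $s\ge1$,
$$I(s+T)-I(s)\le G_s\Big(\tfrac12\log s+7(T+L)\Big)+\frac1s+C\tau.$$

*Proof.* Put $r=e^{-s-T}$ and $Z=\xi+rN'$, with a new independent standard normal $N'$. The chain rule gives $I(s+T)-I(s)\le I(\xi;Z|Y_s)$.

Work conditionally on $Y_s=y$. Let $\omega(x)=\min\{1,x^2/r^2\}$ and $G=\mathbb E\,\omega(\xi-\xi')$, and let $c$ be a median of $\xi$. Given $\xi$, the copy $\xi'$ lies weakly on the other side of $c$ with probability at least $1/2$. Therefore
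$$\mathbb E\,\omega(\xi-c)\le2G.$$

Let $O=\{|\xi-c|>2r\}$ and $\varepsilon=\Pr(O)$. Both $\varepsilon$ and $\Pr(|\xi-c|>r)$ are at most $2G$. If one copy is farther than $2r$ from $c$ and the other is within $r$ of $c$, then $\omega(\xi-\xi')=1$. Hence $G\ge2\varepsilon(1-2G)$, and so
$$\varepsilon\le G/2+4G^2.$$

We bound the three terms in
$$I(\xi;Z)\le H(\mathbf 1_O)+(1-\varepsilon)I(\xi;Z|O^c)+\varepsilon I(\xi;Z|O).$$

For the first, write $\varepsilon=\varepsilon_1+\varepsilon_2$ with $0\le\varepsilon_1\le G/2$ and $0\le\varepsilon_2\le4G^2$. The function $x\log(1/x)$ is subadditive, and it is bounded both by $x\log s+1/s$ and by $\sqrt x$. Thus
$$H(\mathbf 1_O)\le\varepsilon\log(1/\varepsilon)+\varepsilon\le\tfrac G2\log s+\tfrac1s+4G.$$

By the Gaussian capacity bound, the second term is at most $\mathbb E[(\xi-c)^2;O^c]/(2r^2)\le4G$.

For the third, put $v=\mathbb E[(\xi-y)^2|O]$ and $B=e^{L-s}$. The capacity bound and concavity of the logarithm give
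$$\varepsilon I(\xi;Z|O)\le\frac\varepsilon2\log\Big(1+\frac{B^2}{r^2}\Big)+\frac{\varepsilon(v-B^2)_+}{2B^2}\le2G(T+L+1)+\frac{\mathbb E((\xi-y)^2-B^2)_+}{2B^2}.$$

Now average over $y$. The last fraction averages to $O(\tau)$, because $\xi-Y_s=-e^{-s}N$. The claim follows from $10+2(T+L)\le7(T+L)$. ∎

## Appendix B. Proof of Theorem 1

By Lemma 2, it suffices to prove that $\mu$ is absolutely continuous.

Write $u^{(i)}$ for the component of $u$ in $V_i$. For $\mathbf j=(j_1,\dots,j_\nu)\in\mathbb N_0^\nu$, let $\Delta_{\mathbf j}$ be the multiplier with symbol $\psi_{\mathbf j}(u)=\prod_i\psi_{j_i}(u^{(i)})$. Then $\mu=\sum_{\mathbf j}\Delta_{\mathbf j}\mu$ in the sense of distributions.

Put $j=\max_i j_i$, and let $\Lambda$ act on $V_i$ as multiplication by $2^{j_i}$. The function $\psi_{\mathbf j}(\Lambda\,\cdot)$ is one of finitely many smooth functions with compact support. In particular, each $\Delta_{\mathbf j}\mu$ is integrable, so only large $j$ matter.

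Write $\kappa=\kappa(\xi)>0$. We use two choices of parameters, in each of which $\alpha$ is a fixed finite number.

- **Case A (simple poles):** $L=(\log j)^{1/4}$, $T=L^2$, and $0<\alpha<4\kappa$.
- **Case B (arbitrary poles):** $L=T=p\log j$, and $0<\alpha<\kappa/(102p)$.

Fix $0<w'<w$ and $0<\eta\le1$, and put
$$P=T+6L,\qquad R=e^{2P}j^\eta.$$
In both cases $\tau$ decays faster than every power of $j$.

The proof has six steps: (i) we select scales, (ii) we assign excitation samples to them, (iii) we prove conditional Fourier decay, (iv) we localize the conditional law, (v) we bound $\Delta_{\mathbf j}\mu$, and (vi) we sum the bounds.

**• Step (i).** We find a set $\mathcal S_0\subset[4L,j/2]$ with spacing $P$ such that
$$\sum_{s\in\mathcal S_0}G_s-\alpha\log j\to\infty.\tag{6}$$

Put $\lambda=14(T+L)$ and $J=j/2$. By Lemma 4,
$$G_s\ge\frac{2\,(I(s+T)-I(s)-1/s-C\tau)}{\log s+\lambda}.$$
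Sum the right side over a progression of step $P$ in $[4L,J]$, and average over its offset. Let $\bar I(s)=T^{-1}\int_s^{s+T}I$. Since $P\lambda\ge\log j$, the error terms contribute $O(1)$. Hence some offset gives
$$\sum_{s\in\mathcal S_0}G_s\ge\frac{2T}P\int_{4L}^J\frac{\bar I'(s)\,ds}{\log s+\lambda}-O(1).$$

Let $0<\kappa'<\kappa$. By (4), for large $j$ we have $\bar I(s)\ge I(s)\ge\kappa'(\log s)^2$ on $[4L,J]$. Also $\bar I(4L)=O(\lambda)$. Integration by parts gives
$$\sum_{s\in\mathcal S_0}G_s\ge\frac{2T\kappa'}P\left[\frac{(\log J)^2}{\log J+\lambda}+\int_{\log4L}^{\log J}\frac{x^2\,dx}{(x+\lambda)^2}\right]-O(1).$$

In Case A, $T/P\to1$ and $\lambda=o(\log j)$, so the right side is $(4\kappa'-o(1))\log j$. In Case B, the first term alone gives $\big(\frac{2\kappa'}{7(1+28p)}-o(1)\big)\log j$, and $\frac{2}{7(1+28p)}>\frac1{102p}$. A suitable choice of $\kappa'$ proves (6).

**• Step (ii).** Put
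$$\ell_{i,k}=j_i\log2+k\log\rho_i,\qquad \ell_k=\max_i\ell_{i,k}.$$
The decrements $\ell_k-\ell_{k+1}$ lie between two positive constants. Choose $C_1$ so that $\ell_k<0$ and $|A^ku|<1$ whenever $k>C_1j$ and $u\in\operatorname{supp}\psi_{\mathbf j}$.

For large $j$, $0\le k\le C_1j$ and $u\in\operatorname{supp}\psi_{\mathbf j}$, the bound (3) and the choice of $L$ give
$$|A^ku^{(i)}|\le p^{-1}e^{\ell_{i,k}+L},\qquad |A^ku^{(i)}|\ge e^{\ell_{i,k}-L}\ \text{ if }j_i\ge1,\qquad|\Lambda b_k|\le e^{\ell_k+L}.\tag{7}$$

For $s\in\mathcal S_0$, define
$$\mathcal K_s=\{k\ge0:\ s-3L\le\ell_k\le s+T+2L\}.$$
These sets are disjoint, lie in $[0,C_1j]$, and have $O(P)$ elements each.

Call $k$ a *crossing* if $|\ell_{i,k}-\ell_{i',k}|\le3L$ for some $i\ne i'$. Since the $\rho_i$ are distinct, the crossings form $O(1)$ intervals of length $O(L)$. They therefore meet only $O(1)$ of the sets $\mathcal K_s$. Discard those scales. By (6) and $0\le G_s\le1$, the remaining scales contain a subset $\mathcal S$ with
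$$\alpha\log j\le\sum_{s\in\mathcal S}G_s\le\alpha\log j+1.\tag{8}$$

We claim that, for $s\in\mathcal S$, $u\in\operatorname{supp}\psi_{\mathbf j}$ and $k\in\mathbb Z$,
$$e^{s-2L}\le|A^ku|\le e^{s+T+L}\ \Longrightarrow\ k\in\mathcal K_s\ \text{ and }\ \operatorname{dist}\Big(A^ku,\bigcup_iV_i\Big)\le e^{-L}|A^ku|.\tag{9}$$

Here $k\ge0$ because $|u|\ge2^{j-1}>e^{s+T+L}$, and $k\le C_1j$ because $|A^ku|>1$. The first bound in (7) gives $\ell_k\ge s-3L>0$. Thus the index $i$ attaining $\ell_k$ has $j_i\ge1$, and the second bound gives $\ell_k\le s+T+2L$. So $k\in\mathcal K_s$.

In particular, $k$ is not a crossing. The $i$-th component of $A^ku$ has norm at least $e^{\ell_k-L}$, and the others have total norm at most $e^{\ell_k-2L}$. This proves (9).

**• Step (iii).** Take independent standard normal variables $N_k$. For $k\in\mathcal K_s$ with $s\in\mathcal S$, reveal $\xi_k+e^{-s}N_k$. For every other $k$, reveal $\xi_k$. Let $\mathcal F$ be the resulting $\sigma$-field, and let $\mu_{\mathcal F}$ be the conditional law of $S$.

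The observations are independent, and the $\xi_k$ are conditionally independent given them. Therefore
$$\mathbb E|\hat\mu_{\mathcal F}(u)|^2=\prod_{s\in\mathcal S}\prod_{k\in\mathcal K_s}\mathbb E\cos(u_kD_s)\le\exp\Big(-\sum_{s\in\mathcal S}\mathbb E\sum_{k\in\mathcal K_s}\big(1-\cos(u_kD_s)\big)\Big).$$
Each factor is nonnegative, being the mean squared modulus of a conditional characteristic function.

Let $u\in\operatorname{supp}\psi_{\mathbf j}$. On the event $0<|D_s|\le e^{L-s}$, apply Lemma 3 to $D_su$ with
$$U_1=|D_s|e^{s-2L},\qquad U_2=|D_s|e^{s+T+L}.$$
Its hypotheses hold by (9) once $e^L\ge K$. The inner sum is thus at least $w'\min\{1,e^{2(s+T)}D_s^2\}$ on this event. By (5), its expectation is at least $w'(G_s-C\tau)$. With (8), we obtain
$$\mathbb E|\hat\mu_{\mathcal F}(u)|^2\le Cj^{-\alpha w'}\qquad(u\in\operatorname{supp}\psi_{\mathbf j}).\tag{10}$$

**• Step (iv).** For $k\in\mathcal K_s$ with $s\in\mathcal S$, put $\zeta_k=\mathbb E[N_k|\mathcal F]-N_k$. These variables are independent and centered, with uniformly bounded moments of each order. Moreover $\mathbb E\zeta_k^2=\frac12e^{2s}\mathbb ED_s^2$.

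For an $\mathcal F$-measurable point $z$ we have
$$W:=\Lambda(S-z)=\sum_{s\in\mathcal S}\sum_{k\in\mathcal K_s}e^{-s}\zeta_k\,\Lambda b_k .$$
There are $O(j)$ terms, and $|e^{-s}\Lambda b_k|\le e^P$ by (7). By (5) and (8), their total variance is at most $CPe^{2P+2L}\log j\le Ce^{4P}\log j$.

Rosenthal's inequality gives $\mathbb E|W|^n\le C_ne^{2nP}j$ for every fixed $n\ge2$. Taking $n$ large yields
$$\Pr(|W|>R)\le Cj^{-p-2}.\tag{11}$$

**• Step (v).** Let $Q=\{x:|\Lambda x|\le3R\}$. We show that $\Delta_{\mathbf j}\mu=f_{\mathbf j}+g_{\mathbf j}$, where, for a function $c_{\mathbf j}\ge0$,
$$|f_{\mathbf j}(x)|^2\le c_{\mathbf j}(x)\frac{\mu(x+Q)}{|Q|},\qquad\int c_{\mathbf j}\le CR^pj^{-\alpha w'},\qquad\|g_{\mathbf j}\|_1\le Cj^{-p-2}.\tag{12}$$

Let $\mathcal E$ be the event $\mu_{\mathcal F}(z+Q/3)\ge1/2$. Then $\Pr(\mathcal E^c)\le2\Pr(|W|>R)$. Define
$$f_{\mathbf j}(x)=\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbf 1_{\{x\in z+2Q/3\}}\,\Delta_{\mathbf j}\mu_{\mathcal F}(x)\big],\qquad c_{\mathbf j}(x)=2|Q|\,\mathbb E|\Delta_{\mathbf j}\mu_{\mathcal F}(x)|^2.$$

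When both indicators equal one, $\mu_{\mathcal F}(x+Q)\ge1/2$. This has probability at most $2\mu(x+Q)$, so Cauchy–Schwarz gives the first bound in (12).

The second bound follows from Plancherel's theorem and (10), since $|Q|=CR^p/\det\Lambda$ and $|\operatorname{supp}\psi_{\mathbf j}|\le C\det\Lambda$.

In the coordinates $\Lambda x$, the kernel of $\Delta_{\mathbf j}$ is one of finitely many Schwartz functions. Hence, for every $n$,
$$\|g_{\mathbf j}\|_1\le C\Pr(\mathcal E^c)+C\Pr(|W|>R)+C_nR^{-n}.$$
Together with (11) and $R\ge j^\eta$, this proves the third bound.

**• Step (vi).** Since $\int\mu(x+Q)\,dx=|Q|$, the bounds (12) and Cauchy–Schwarz give
$$\|\Delta_{\mathbf j}\mu\|_1\le CR^{p/2}j^{-\alpha w'/2}+Cj^{-p-2}.$$
There are $O(j^{p-1})$ indices $\mathbf j$ with maximum $j$.

*General poles.* Use Case B with $\eta=1$, so that $R\le j^{15p}$. If $\kappa>2000p^3/w$, we can choose $\alpha w'>17p^2\ge15p^2+2p$. Then $\sum_{\mathbf j}\|\Delta_{\mathbf j}\mu\|_1<\infty$, and $\mu$ has a density.

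*Simple poles.* Use Case A, so that $R=j^{\eta+o(1)}$. If $\kappa>p/(2w)$, choose $\alpha w'>2p$ and then $\eta$ small. The same series converges.

*Simple poles of one modulus.* Now $\nu=1$, and $Q$ is a ball of radius $r_j=3R2^{-j}<1$. If $\kappa>1/(4w)$, use Case A with $\alpha w'>1$ and $\eta$ small. For the finitely many small $j$, put $f_j=c_j=0$ and $g_j=\Delta_j\mu$. Then
$$|f_j|^2\le Cc_j\,(\mu*\Phi_{r_j}),\qquad\sum_j\int c_j<\infty,\qquad\sum_j\|g_j\|_1<\infty.$$

For $0<\epsilon<1$, let $F=\mu*\Phi_\epsilon$ and $F^*=\sup_{0<r<1}F*\Phi_r$. The function $F^*$ is integrable, because $\sup_{\epsilon\le r\le2}\Phi_r$ is integrable. By Cauchy–Schwarz,
$$|f_j*\Phi_\epsilon|^2\le C\,(c_j*\Phi_\epsilon)\,F^*.$$
Apply (1) to $F$ and use Cauchy–Schwarz once more:
$$\|F^*\|_1\le C\|F^*\|_1^{1/2}\Big(\sum_j\int c_j\Big)^{1/2}+C\sum_j\|g_j\|_1.$$

Thus $\|F^*\|_1$ is bounded uniformly in $\epsilon$. Since $F^*\ge\sup_{\epsilon<r<1}\mu*\Phi_r$, monotone convergence shows that $\sup_{0<r<1}\mu*\Phi_r$ is integrable. This function dominates densities that converge weakly to $\mu$. Therefore $\mu$ is absolutely continuous. ∎

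## Appendix C. Proof of Theorem 2

Put $\beta=1/|a|$ and $c=2\kappa$. Choose $x>0$ such that
$$w_x:=\sum_{k\in\mathbb Z}\big(1-\cos(x\beta^k)\big)\quad\text{satisfies}\quad2cw_x<1.$$
Let $Z_i$, $i\ge1$, be independent, each the difference of two independent Poisson variables of mean $c/(2i)$. Define
$$\xi=\sum_{i\ge1}\beta^{-i}Z_i.$$
This variable is symmetric and has finite variance.

The proof has three steps: (i) we compute the entropy of $\xi$, (ii) we find a trigonometric polynomial that is large on $S_a=\sum_{k\ge0}a^k\xi_k$, and (iii) we deduce singularity.

**• Step (i).** We have $H(Z_i)=\frac ci\log i+O(1/i)$, so
$$H(Z_1,\dots,Z_n)=\tfrac c2(\log n)^2+O(\log n).$$
Let $n=\lceil\log_\beta m\rceil$. The tail $m\sum_{i>n}\beta^{-i}Z_i$ has bounded second moment. Hence $H([\xi]_m)\le H(Z_1,\dots,Z_n)+O(1)$.

For the reverse bound, fix a large integer $l$. Put $Z_i'=Z_i$ if $|Z_i|\ge2$ or if another nonzero digit lies within distance $l$ of $i$. Put $Z_i'=0$ otherwise. Then $\mathbb E|Z_i'|=O(i^{-2})$, and so $\sum_iH(Z_i')<\infty$.

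The sequence $Z-Z'$ has entries in $\{0,\pm1\}$, and its nonzero entries are more than $l$ apart. If two such sequences first differ at $i$, their sums against the weights $\beta^{-k}$ differ by at least
$$\beta^{-i}\Big(1-\delta-\frac{1+\delta}\beta\Big),\qquad\delta=\frac1{\beta^l-1}.$$
The bracket is positive for large $l$. Thus $[\xi]_m$ and $Z'$ determine $Z_1,\dots,Z_{n-C}$. It follows that $H([\xi]_m)\sim\kappa(\log\log m)^2$.

**• Step (ii).** We first note that, for some $\rho<1$,
$$|1-e^{ix\beta^k}|\le C\rho^{|k|}\qquad(k\in\mathbb Z).\tag{13}$$
This is clear for $k\le0$. For $k\to\infty$, the signed distances $\delta_k$ from $x\beta^k/2\pi$ to the nearest integer tend to zero. Applying to $(\delta_k)$ the recurrence given by the minimal polynomial of $\beta$ produces integers that tend to zero. So $(\delta_k)$ eventually satisfies that recurrence. As it tends to zero, it is eventually a combination of powers of the other conjugates of $\beta$, and (13) follows.

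By symmetry of the digits, $\mathbb Ee^{itS_a}=e^{-\Psi(t)}$, where
$$\Psi(t)=\sum_{k\ge1}\lambda_k\big(1-\cos(t\beta^{-k})\big),\qquad\lambda_k=c\sum_{i\le k}\frac1i.$$
Put $t_n=x\beta^n$. From (13) and $|\lambda_k-\lambda_n|\le c|k-n|$ we get
$$\Psi(t_n)=cw_x\log n+O(1).\tag{14}$$

Next use the identity
$$(1-\cos y)+(1-\cos y')-\big(1-\cos(y+y')\big)=\operatorname{Re}\big[(1-e^{iy})(1-e^{iy'})\big].$$
With (13), it gives, for $N<n,n'\le2N$,
$$|\Psi(t_n\pm t_{n'})-\Psi(t_n)-\Psi(t_{n'})|\le C_2\,\rho^{|n-n'|/2}\log N.\tag{15}$$

Choose an integer $l'$ with $\beta^{l'}\ge3$ and $C_2\rho^{l'/2}\le cw_x$. Define
$$F_N(y)=\sum_{N<n\le2N,\ l'\mid n}\cos(t_ny),\qquad M_N=\tfrac14\,\mathbb EF_N(S_a).$$
By (14), $M_N$ is of order $N^{1-cw_x}$. For distinct indices in the sum, (14) and (15) give
$$|\operatorname{Cov}(\cos t_nS_a,\cos t_{n'}S_a)|\le C\rho^{|n-n'|/2}N^{-cw_x}\log N.$$
Thus $\operatorname{Var}F_N(S_a)=O(N)=o(M_N^2)$, and Chebyshev's inequality yields
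$$\Pr\big(F_N(S_a)\ge2M_N\big)\to1.\tag{16}$$

**• Step (iii).** For $0\le\sigma\le1/2$,
$$e^{\sigma F_N(y)}\le e^{N\sigma^2}\prod_n\big(1+\sigma\cos(t_ny)\big),$$
where $n$ runs over the indices in $F_N$. Since $\beta^{l'}\ge3$, the product has constant term one, and its other frequencies exceed $1$ in modulus for large $N$.

Let $\mathcal I$ be any unit interval. Integrate against a translate of a fixed nonnegative integrable function whose Fourier transform is supported in $[-1,1]$, chosen to be at least one on $\mathcal I$. Markov's inequality with $\sigma=M_N/(2N)$ gives
$$|\{y\in\mathcal I:F_N(y)\ge M_N\}|\le Ce^{-M_N^2/(4N)}\le C\exp\big(-c'N^{1-2cw_x}\big)\tag{17}$$
for some $c'>0$, uniformly in $\mathcal I$.

The sequence $(a^k)$ belongs to $\mathcal U$. By Lemma 2, some nonzero linear functional of $\mathbf X^p$ has the law of $S_a+V'$, where $V'$ is a linear combination of finitely many further copies of $\xi$.

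Take $m=\lceil\beta^{3N}\rceil$. Step (i) gives $H([V']_m)=O((\log N)^2)$. Let $\mathcal V_N$ be the set of values of $[V']_m$ that have probability at least $e^{-(\log N)^3}$. It has at most $e^{(\log N)^3}$ elements, and its probability tends to one by Markov's inequality.

The function $F_N$ has Lipschitz constant $O(\beta^{2N})$, while $|V'-[V']_m|\le\beta^{-3N}$. By (16), the variable $S_a+V'$ therefore lies, with probability tending to one, in
$$B_N=\bigcup_{v\in\mathcal V_N}\{y:F_N(y-v)\ge M_N\}.$$

By (17) and $2cw_x<1$, we have $\sum_N|B_N\cap\mathcal I|<\infty$ for every unit interval $\mathcal I$. So $\limsup_NB_N$ is a Lebesgue null set that contains $S_a+V'$ almost surely. A nonzero linear functional of $\mathbf X^p$ is thus singular, and hence so is $\mathbf X^p$. ∎
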